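\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{center}
{\LARGE\bf Learning Quadratic Variance Function (QVF) DAG Models\\[3pt] at the Minimax Rate via Collision Scoring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a QVF DAG model, the conditional variance of each node is a known quadratic function of its conditional mean, and that mean is an arbitrary function of the parents. Park and Raskutti gave a recovery guarantee for these models that requires at least $\log^{5+d_m}p$ samples, where $p$ is the number of nodes and $d_m$ is the degree of the moralized graph. We show that $O(d\log(ep/d)+C^d)$ samples suffice for count data, where $d$ is the in-degree. We keep their tail assumption, weaken their overdispersion gap, and use no faithfulness, eigenvalue or incoherence condition. For bounded variables with $K$ values, pointwise gap $\Delta$ and error probability $\delta$, we prove that the minimax sample size is, up to constant factors,
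\[
\frac{\log(p/\delta)}{\Delta^2}+\frac{\Lambda+\sqrt{K^d\Lambda}}{\Delta},
\qquad \Lambda=d\log\frac{ep}{d}+\log\frac1\delta .
\]
The graph can therefore be learned when almost all of the $K^d$ parent configurations are unobserved. For unbounded counts and an average gap, our upper and lower bounds agree except in the exponent of one additive term that does not involve $p$.
\end{abstract}

\section{Introduction}

Directed acyclic graphical (DAG) models describe directional dependence among many variables. Observational data usually determine the graph only up to Markov equivalence, but a known relation between conditional means and variances can remove this ambiguity. Park and Raskutti~\cite{PR} showed this for quadratic variance function (QVF) DAG models, which allow Poisson, Binomial, Negative Binomial and Gamma nodes. In these models a node looks overdispersed when one of its parents is left out of the conditioning set.

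Their main result concerns the OverDispersion Scoring (ODS) algorithm. For $p\ge n$ it asks for a sample size
\begin{equation}\label{eq:old}
n\gtrsim\max\big\{(d_m\log^3p)^{r},\ \log^{5+d_m}p\big\}
\end{equation}
with an exponent $r>2$, where $d_m$ is the degree of the moralized graph \cite[Corollary 3.11]{PR}. It assumes an exponential moment and an overdispersion gap, together with restricted faithfulness, eigenvalue, incoherence, log-partition and minimum-coefficient conditions. This leaves three questions: (1) must the exponent of $\log p$ grow with the degree; (2) are the regression conditions needed; and (3) how often must each parent configuration be observed?

In this paper we answer all three. Firstly, the exponential moment and a weaker gap condition alone give recovery from
\begin{equation}\label{eq:new}
n\gtrsim d\log(ep/d)+C^d
\end{equation}
count-valued samples, where $d\le d_m$ is the in-degree and $C$ does not depend on $p$ or $d$. Secondly, for finite alphabets we determine the minimax sample size up to constants, jointly in the number of nodes, the in-degree, the alphabet size, the gap and the error probability. It involves only the \emph{square root} of the number of parent configurations. Thirdly, for unbounded counts we show that each term of our bound is needed, up to the exponent in the last one, already for Poisson DAG models.

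Our algorithm combines overdispersion with \emph{collisions}. ODS retains a configuration of the conditioning variables only if it makes up a prescribed fraction of the sample. We retain every configuration that occurs twice, and use a score that is unbiased even for two observations. We also weight the observations so that, once most of them collide, the largest part of the noise is common to all conditioning sets. That part then escapes the union bound over sets.

Several later papers study these models. For generalized hypergeometric nodes with arbitrary links, Park and Park~\cite{GHD} recover the ordering from order $\log^{5+d}p$ samples when the skeleton is given. This and~\eqref{eq:old} are the best high-dimensional guarantees we know for arbitrary links. For Poisson nodes with log-linear links, order $d^2\log^9p$ samples suffice under incoherence~\cite{MRS}. At a fixed gap, \eqref{eq:new} is smaller than that bound when $d\le c\log\log p$, although the parametric bound is better for large $d$. Averaged gap conditions appear in~\cite{MRS,TL}. The nonparametric bounds of~\cite{NPVAR,GFBS} are exponential in $p$, and the guarantee of Deng, Lee and Aragam~\cite{DLA} for dense generalized linear DAGs needs $n\gtrsim p^4$. Song, Park and Park~\cite{DISCO} prove identifiability and consistency for unspecified exponential families, a setting we do not address. Ghoshal and Honorio~\cite{GH} give lower bounds of order $d\log p$ for sparse Bayesian networks. For equal-variance Gaussian models, the rate $d\log(p/d)$ is due to~\cite{GTA}, and an analogue of our lower bound $\Delta^{-2}\log p$ appears in~\cite{DKY}.

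We borrow several ideas. Recovery by layers is from~\cite{NPVAR,TL}, and search over small conditioning sets is used in~\cite{GTA}. Estimating a variance from pairs with close covariates is established in nonparametric regression~\cite{SGWH}. Collision statistics and random-sign priors come from distribution testing~\cite{Pan}. The same literature gives the form $\Lambda+\sqrt{L\Lambda}$ for testing on $L$ points with error $e^{-\Lambda}$~\cite{DGPP}, and a factor $2^{d/2}$ for testing Bayesian networks~\cite{CDKS}.

Section~\ref{sec:model} sets out the models and gap conditions. Section~\ref{sec:alg} gives the algorithm, its running time and its statistical guarantees. Section~\ref{sec:minimax} states the minimax results, and the Appendix contains the proofs.

\section{QVF DAG Models and Identifiability}\label{sec:model}

Let $G$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with in-degree at most $d$, where $1\le d\le p$. Write $\pa(j)$ and $\nd(j)$ for the parents and non-descendants of $j$. The \emph{depth} of $j$ is the number of edges on a longest directed path ending at $j$. Let $U(j)$ be the set of nodes of smaller depth than $j$, so that $\pa(j)\subseteq U(j)\subseteq\nd(j)$. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of a random vector $X$ in which each $X_j$ is independent of $X_{\nd(j)}$ given $X_{\pa(j)}$.

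\subsection{QVF DAG models}

Put $\mu_j=\E(X_j\mid X_{\pa(j)})$. Following~\cite{PR}, we assume that for known coefficients $\beta_{j0},\beta_{j1}$,
\begin{equation}\label{eq:qvf}
\var(X_j\mid X_{\pa(j)})=\beta_{j0}\mu_j+\beta_{j1}\mu_j^2,
\qquad |\beta_{j0}|+|\beta_{j1}|\le B\,|1+\beta_{j1}| .
\end{equation}
The constant $B$ keeps the model away from the non-identifiable Bernoulli case $\beta_{j1}=-1$. The value $B=3$ covers Poisson, Geometric, Negative Binomial, Exponential and Gamma nodes, and Binomial nodes with at least two trials. No parametric form is imposed on the conditional laws or on the links $\mu_j$.

\subsection{Overdispersion and the identifiability gap}

Define $w_j(y)=(\beta_{j0}y+\beta_{j1}y^2)/(1+\beta_{j1})$. The following is the overdispersion identity of~\cite{PR}, rearranged so that no division by a function of the mean is needed.

\begin{proposition}\label{prop:id}
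If $\E X_j^2<\infty$, then for every $S\subseteq\nd(j)$,
\[
\var(X_j\mid X_S)-\E(w_j(X_j)\mid X_S)=\var(\mu_j\mid X_S).
\]
\end{proposition}

\begin{proof}
Let $\sigma_j^2=\var(X_j\mid X_{\pa(j)})$. By~\eqref{eq:qvf},
\[
\E(w_j(X_j)\mid X_{\nd(j)})=\frac{\beta_{j0}\mu_j+\beta_{j1}(\mu_j^2+\sigma_j^2)}{1+\beta_{j1}}=\sigma_j^2 .
\]
Now use $\var(X_j\mid X_S)=\E(\sigma_j^2\mid X_S)+\var(\mu_j\mid X_S)$.
\end{proof}

The right-hand side vanishes if $\pa(j)\subseteq S$. Call $S$ \emph{deficient} for $j$ if $S\subseteq U(j)$, $|S|\le d$ and $\pa(j)\not\subseteq S$. We use one of two conditions, with $\Delta\in(0,1]$.

\begin{assumption}[Average gap]\label{as:avg}
$\E\var(\mu_j\mid X_S)\ge\Delta$ whenever $S$ is deficient for $j$.
\end{assumption}

\begin{assumption}[Pointwise gap]\label{as:pt}
$\var(\mu_j\mid X_S)\ge\Delta$ almost surely whenever $S$ is deficient for $j$.
\end{assumption}

Assumption 3.8(a) of~\cite{PR} imposes the pointwise bound for every set of non-descendants that omits a parent, so it implies both conditions. Ours never condition on nodes of the same depth as $j$. They therefore allow a hub whose many children jointly reveal its value.

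\section{Collision Scoring Algorithm}\label{sec:alg}

We assign each real number $x$ a \emph{cell} $[x]$. For discrete data $[x]=x$, and for continuous data $[x]=\lfloor x/h\rfloor$ with a width $h>0$. Cells of vectors are taken coordinatewise.

Fix a node $j$, a set $S\not\ni j$ and a level $\tau\ge1$. Let $Z_i$ be $X_j^{(i)}$ clipped to $[-\tau,\tau]$. Split $\{1,\dots,n\}$ into groups $g$ according to the value of $[X_S^{(i)}]$; for $S=\emptyset$ there is one group. Let $\bar Z_g$ be the group mean, and let $m$ be the number of observations in groups of size at least two. The \emph{collision score} is
\begin{equation}\label{eq:score}
\widehat{\mathcal S}(j,S)=\frac Wm,\qquad
W=\sum_{g:\,|g|\ge2}\ \sum_{i\in g}\Big\{\frac{|g|}{|g|-1}(Z_i-\bar Z_g)^2-w_j(Z_i)\Big\},
\end{equation}
with $\widehat{\mathcal S}(j,S)=\infty$ if $m=0$. For example, for a Poisson node without clipping, a group $\{1,2\}$ contributes $(Z_1-Z_2)^2-Z_1-Z_2$. Its conditional mean is the squared difference of the two Poisson rates.

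\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Collision Scoring}

\textbf{Input:} the sample, the QVF coefficients, the cell map, and $d,\Delta,\tau$.

Set $A=\emptyset$. While $A\ne V$:
\begin{enumerate}
\item For each $j\notin A$, accept every $S\subseteq A$ with $|S|\le d$ and $\widehat{\mathcal S}(j,S)\le\Delta/100$.
\item For each $j\notin A$ with an accepted set, let $\widehat{\pa}(j)$ be an accepted set of smallest size.
\item Add all these nodes to $A$ simultaneously. If there are none, stop and report failure.
\end{enumerate}
\textbf{Output:} the DAG $\widehat G$ with parent sets $\widehat{\pa}(j)$.
\end{minipage}}
\end{center}

\subsection{Computational Complexity}

One score takes $O(nd\log n)$ operations by sorting, and no score need be computed twice. Hence the total is $O(ndp(ep/d)^d\log n)$. This is polynomial for fixed $d$, but in general slower than ODS.

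If an undirected graph of degree $d_m$ containing the skeleton is available, we may restrict $S$ to the neighbors of $j$. At most $p2^{d_m}$ scores are then needed, which is $O(np)$ in the regime~\eqref{eq:old}. The undirected graph may be estimated from the same data, because our proof controls all relevant scores simultaneously.

Without such information, a running time $p^{o(d)}$ would give a comparable algorithm for noisy sparse parity, for which only $p^{\Omega(d)}$-time methods are known when $d$ is small~\cite{Val}. Indeed, let $X_1,\dots,X_{p-1}$ be fair bits, and let $X_p-1$ be the parity of $d$ of them, flipped with probability $1/4$. This is a QVF DAG model with coefficients $(1/2,0)$ at the roots and $(9/35,-3/35)$ at node $p$, and with pointwise gap $1/16$.

\subsection{Statistical Guarantees}

Fix $\delta\in(0,1/2]$ and write
\[
\lambda=\log(p/\delta),\qquad \Lambda=d\log(ep/d)+\log(1/\delta),\qquad \ell=\log(e/\Delta).
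\]
Since $(ep/d)^d\ge ep$, we have $\lambda\le\Lambda$. We first state a general theorem in terms of an effective number of configurations $L$, and then specialize it.

\begin{assumption}[Tails and cells]\label{as:tail}
The numbers $M_4,\tau,L\ge1$ and $\kappa>0$ satisfy the following for all $j\in V$.
\begin{enumerate}
\item[(a)] $\E X_j^4\le M_4$ and $\E[X_j^2\one(|X_j|>\tau)]\le\kappa\Delta\min\{1,n/L\}$.
\item[(b)] For each $S$ with $|S|\le d$, some set of at most $L$ cells contains $[X_S]$ with probability at least $1-\kappa\Delta/\tau^2$.
\item[(c)] $|\mu_j(x)-\mu_j(x')|^2\le\kappa\Delta$ whenever the parent values satisfy $[x]=[x']$.
\end{enumerate}
\end{assumption}

Part (c) holds automatically for discrete data.

\begin{theorem}[Learning QVF DAG models]\label{thm:upper}
There is $\kappa\in(0,1/2]$, depending only on $B$, with the following property. Suppose that~\eqref{eq:qvf} and Assumption~\ref{as:tail} hold, and that either
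\begin{enumerate}
\item[(a)] the average gap holds and $\displaystyle\kappa n\ge\frac{M_4\lambda}{\Delta^2}+\frac{\tau^2(\Lambda+L)}{\Delta}$, or
\item[(b)] the pointwise gap holds and $\displaystyle\kappa n\ge\frac{M_4\lambda}{\Delta^2}+\frac{\tau^2(\Lambda+\sqrt{L\Lambda})}{\Delta}$.
\end{enumerate}
Then Algorithm 1 satisfies $\PP(\widehat G=G)\ge1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Under the tail assumption of~\cite{PR} we obtain the following corollary, proved in Appendix~\ref{app:cor}. For $s>0$, let
\[
\Psi(s)=\frac{\log(p/\delta)}{\Delta^2}+\frac{\ell^2}{\Delta}\Big(d\log\frac{ep}d+s^d\Big).
\]

\begin{corollary}[Exponential tails]\label{cor:exp}
Suppose that~\eqref{eq:qvf} and the average gap hold, and that $\max_j\E e^{|X_j|}\le M$. Take $\tau=C_1\ell$ with a suitable $C_1=C_1(B,M)$.
\begin{enumerate}
\item[(a)] If $X$ is integer-valued, then $n\ge C\Psi(C\ell)$ implies $\PP(\widehat G=G)\ge1-\delta$, where $C=C(B,M)$.
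\item[(b)] If $X$ is real-valued and $|\mu_j(x)-\mu_j(x')|\le\Gamma\|x-x'\|_\infty^\alpha$ for all $j$, then the same holds for a suitable $h$ when $n\ge C\Psi(C\ell\Delta^{-1/(2\alpha)})$, where $C=C(B,M,\Gamma,\alpha)$.
\end{enumerate}
\end{corollary}

Treating $B,M,\Delta,\delta$ as constants, as in~\cite{PR}, turns part (a) into~\eqref{eq:new}. In particular $O(\log p)$ samples suffice for bounded in-degree, whatever the degree of the moralized graph. Moreover $n=o(p)$ remains possible up to $d=c\log p$, whereas~\eqref{eq:old} requires $d_m\lesssim\log p/\log\log p$. Part (b) covers continuous nodes such as Gamma and Exponential, whose values never repeat exactly.

\section{Minimax Optimality}\label{sec:minimax}

For a class $\mathcal C$ of models, let $n^*(\mathcal C)$ be the least $n$ for which some estimator, given the QVF coefficients, has $\PP(\widehat G\ne G)\le\delta$ throughout $\mathcal C$. We consider two classes of models satisfying~\eqref{eq:qvf} with in-degree at most $d$:
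\begin{itemize}
\item $\mathcal C_{\rm fin}$: each $X_j$ takes at most $K$ values, all in $[0,b]$, and the pointwise gap holds;
\item $\mathcal C_{\rm exp}$: each $X_j$ is a count with $\E e^{X_j}\le M$, and the average gap holds.
\end{itemize}
In this section $B\ge3$, $1\le d\le p/8$, $\delta\le1/8$ and $\Delta\le\Delta_0$, where $\Delta_0>0$ is a small absolute constant.

\begin{theorem}[Finite alphabets]\label{thm:fin}
For $K\ge3$ and $b\ge2$,
\[
n^*(\mathcal C_{\rm fin})\asymp\frac{\log(p/\delta)}{\Delta^2}+\frac{\Lambda}{\Delta}+\frac{\sqrt{K^d\Lambda}}{\Delta},
\]
with constants depending only on $B$ and $b$. Algorithm 1 attains this rate.
\end{theorem}

The proof is in Appendix~\ref{app:fin}. The three terms are the costs of orienting edges, selecting parent sets and obtaining enough collisions. When $\Delta$ is fixed and $\Lambda=o(K^d)$, the minimax sample size is $o(K^d)$.

The models in the lower bound satisfy the gap condition over all sets of non-descendants, as in~\cite{PR}, and they are count-valued if $b\ge K-1$. The main difficulty is that the usual random-sign link violates the pointwise gap. We instead use two priors with disjoint supports and equal first two moments, arranged on a checkerboard.

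\begin{theorem}[Unbounded counts]\label{thm:exp}
For $M\ge6$ there are $c>0$ and $C=C(B,M)$ such that
\[
c\,\Psi\big((\ell/4)^{1/4}\big)\le n^*(\mathcal C_{\rm exp})\le C\,\Psi(C\ell).
\]
The lower bound holds within Poisson DAG models with nonnegative rates.
\end{theorem}

The proof is in Appendix~\ref{app:exp}. Thus
\[
n^*(\mathcal C_{\rm exp})\asymp\frac{\log(p/\delta)}{\Delta^2}+\frac{\log^2(e/\Delta)}{\Delta}\Big(d\log\frac{ep}{d}+\log^{\Theta(d)}(e/\Delta)\Big).
\]
Both terms involving $p$ are sharp, including the factor $\log^2(e/\Delta)$. The bounds match up to constants if $d$ is fixed or $(C\ell)^d\le d\log(ep/d)$. We do not determine the constant in the exponent $\Theta(d)$. Both lower bounds concern arbitrary links, and parametric subclasses can be easier.

\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

In this proof $C$ depends only on $B$, never on $\kappa$. We use four standard inequalities for independent variables $V_i$. Each holds with probability at least $1-2e^{-s}$. If $0\le V_i\le u$ and $v=\sum_i\E V_i$, the Chernoff bound gives
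\begin{equation}\label{eq:ch}
v/2-us\le\textstyle\sum_iV_i\le2v+us .
\end{equation}
If $\E V_i=0$ and $|V_i|\le u$, then for a fixed vector $a$ and a fixed matrix $F$ with zero diagonal,
\begin{align}
\textstyle|\sum_i a_iV_i|&\le Cu\|a\|_2\sqrt s &&\text{(Hoeffding)},\label{eq:ho}\\
\textstyle|\sum_iV_i|&\le C\big\{(s\textstyle\sum_i\E V_i^2)^{1/2}+us\big\} &&\text{(Bernstein)},\label{eq:be}\\
\textstyle|\sum_{i,i'}F_{ii'}V_iV_{i'}|&\le Cu^2\big(\|F\|_{\rm F}\sqrt s+\|F\|_{\rm op}\,s\big) &&\text{(Hanson--Wright~\cite{RV})}.\label{eq:hw}
\end{align}

Put $t=4\Lambda$, $m_0=\min\{n,n^2/L\}$ and $\rho=\max_j\E[X_j^2\one(|X_j|>\tau)]$. In both cases of the theorem,
\begin{equation}\label{eq:size}
M_4\lambda\le\kappa\Delta^2n,\qquad \tau^2\sqrt{L\Lambda}\le\kappa\Delta n,\qquad
\tau^2\Lambda\le\kappa\Delta m_0,\qquad n\rho\le\kappa\Delta m_0 .
\end{equation}
For the third inequality, $\tau^2\Lambda\le\kappa\Delta n$ is assumed, and the second inequality gives $\kappa\Delta n^2/L\ge\tau^4\Lambda/(\kappa\Delta)\ge\tau^2\Lambda$. The fourth is Assumption~\ref{as:tail}(a).

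Fix $j$ and $S\subseteq U(j)$ with $|S|\le d$. Let $D$ be the number of groups, singletons included. Let $I$ be the union of the groups of size at least two. Then $m=|I|$ and $n-m\le D$. Define a symmetric matrix $H$ by
\begin{equation}\label{eq:H}
z^\top Hz=\sum_{|g|\ge2}\frac{|g|}{|g|-1}\sum_{i\in g}(z_i-\bar z_g)^2
=\sum_{|g|\ge2}\frac1{|g|-1}\sum_{\substack{i,i'\in g\\ i<i'}}(z_i-z_{i'})^2 .
\end{equation}
Its eigenvalues lie in $[0,2]$, and $H_{ii}=\one(i\in I)$. Its off-diagonal part $H^\circ$ has entries $-1/(|g|-1)$ within each group, so $\|H^\circ\|_{\rm op}\le1$ and $\|H^\circ\|_{\rm F}^2\le2\min\{m,D\}$. Finally set
\[
\nu_i=\E(Z_i\mid X^{(i)}_{\pa(j)}),\qquad Q=\nu^\top H\nu .
\]
The next three lemmas control the collisions, the noise and the signal $Q$.

\begin{lemma}\label{lem:occ}
For an absolute constant $c_0>0$, with probability at least $1-2e^{-t}-2e^{-c_0m_0}$,
\[
D\le L+2\kappa\Delta n/\tau^2+t\qquad\text{and}\qquad m\ge c_0m_0 .
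\]
\end{lemma}

\begin{lemma}\label{lem:noise}
There is an event $\mathcal E_j$, not depending on $S$, with $\PP(\mathcal E_j^c)\le\delta/(2p)$ and the following property. On $\mathcal E_j$, outside an event of probability at most $10e^{-t}$, we have $|W-Q|\le Q/2+CN$, where
\[
N=n\rho+\tau^2t+\min\big\{\tau^2\sqrt{mt},\ \tau^2\sqrt{Dt}+\sqrt{M_4n\lambda}\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:signal}
Each of the following holds with probability at least $1-4e^{-t}$.
\begin{enumerate}
\item[(a)] If $S=\pa(j)$, then $Q\le\kappa\Delta m+C(n\rho+\tau^2t)$.
\item[(b)] If $S$ is deficient and the average gap holds, then $Q\ge\Delta m/24-C(n\rho+\tau^2t+\tau^2D)$.
\item[(c)] If $S$ is deficient and the pointwise gap holds, then $Q\ge\Delta m/24-C(n\rho+\tau^2t)$.
\end{enumerate}
\end{lemma}

Take $\kappa\le c_0/4$, so that $c_0m_0\ge t$ by~\eqref{eq:size}. There are at most $p(ep/d)^d\le\delta^2e^{2\Lambda}$ pairs $(j,S)$. Hence the applicable conclusions of the lemmas hold for all pairs, except with probability at most $\delta/2+18\delta^2e^{-2\Lambda}\le\delta$. We work on this event.

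We claim that $N\le C\sqrt\kappa\,\Delta m$. By~\eqref{eq:size} and Lemma~\ref{lem:occ}, $n\rho+\tau^2t\le C\kappa\Delta m$. If $n\le L$, then $m\ge c_0n^2/L$, so
\[
\tau^2\sqrt{mt}\le Cm\,\tau^2\sqrt{L\Lambda}/n\le C\kappa\Delta m .
\]
If $n>L$, then $m\ge c_0n$, and
\[
\tau^2\sqrt{Dt}+\sqrt{M_4n\lambda}
\le\tau^2\sqrt{Lt}+\sqrt{2\kappa\Delta n\,\tau^2t}+\tau^2t+\sqrt\kappa\,\Delta n
\le C\sqrt\kappa\,\Delta m .
\]
This proves the claim. In case (a) of the theorem, $\tau^2L\le\kappa\Delta n$, so in addition $m_0=n$ and $\tau^2D\le C\kappa\Delta m$. In both cases Lemmas~\ref{lem:noise} and~\ref{lem:signal} now give
\[
\widehat{\mathcal S}(j,\pa(j))\le C\sqrt\kappa\,\Delta,\qquad
\widehat{\mathcal S}(j,S)\ge\Big(\frac1{48}-C\sqrt\kappa\Big)\Delta\quad\text{for deficient }S.
\]
For small enough $\kappa$, every true parent set has score at most $\Delta/100$, and every deficient set has a larger score.

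We finish by induction on the rounds. Suppose that after $r$ rounds $A$ consists of the nodes of depth less than $r$; this holds for $r=0$. Every $j\notin A$ has $A\subseteq U(j)$, so every set accepted for $j$ contains $\pa(j)$. Conversely, $\pa(j)$ is accepted if it lies in $A$, which happens exactly when $j$ has depth $r$. The next round therefore adds exactly the nodes of depth $r$, with their true parents. Hence $\widehat G=G$. \qed

\subsubsection{Proof for Lemma~\ref{lem:occ}}

Let $\mathcal X$ be the set of cells in Assumption~\ref{as:tail}(b). Then $D$ is at most $L$ plus the number of observations outside $\mathcal X$, and~\eqref{eq:ch} gives the first bound.

For the second, extend the sample to an infinite sequence. Let $m'$ be the value of $m$ for the first $n'$ observations, where $n'\sim\mathrm{Poisson}(n/2)$ is independent of the sequence. Adding observations cannot decrease $m$, and $\PP(n'\le n)\ge1/2$. Thus $\PP(m\le u)\le2\PP(m'\le u)$ for all $u$.

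The cell counts in the Poisson sample are independent $\mathrm{Poisson}(\theta_x)$ variables with $n/4\le\sum_{x\in\mathcal X}\theta_x\le n/2$. For $\Pi\sim\mathrm{Poisson}(\theta)$,
\[
\E e^{-\Pi\one(\Pi\ge2)}\le
\begin{cases}
1-(1-e^{-2})e^{-4}\theta^2/2,&\theta\le4,\\
\E e^{1-\Pi}\le e^{-\theta/4},&\theta>4 .
\end{cases}
\]
Both bounds are at most $\exp\{-c\theta^2/(1+\theta)\}$ for an absolute $c>0$. By Cauchy--Schwarz,
\[
\sum_{x\in\mathcal X}\frac{\theta_x^2}{1+\theta_x}\ge\frac{(n/4)^2}{L+n/2}\ge\frac{m_0}{24}.
\]
Hence $\E e^{-m'}\le e^{-2c_0m_0}$ with $c_0=c/48$. Markov's inequality gives $\PP(m'\le c_0m_0)\le e^{-c_0m_0}$. \qed

\subsubsection{Proof for Lemma~\ref{lem:noise}}

Let $\varepsilon_i=Z_i-\nu_i$ and $\zeta_i=\varepsilon_i^2-w_j(Z_i)$. Expanding~\eqref{eq:score},
\begin{equation}\label{eq:dec}
W=Q+2\nu^\top H\varepsilon+\varepsilon^\top H^\circ\varepsilon+\sum_{i\in I}\zeta_i .
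\end{equation}
Let $\mathcal F$ be generated by $(X^{(i)}_{\nd(j)})_{i\le n}$. Given $\mathcal F$, the objects $H,I,\nu$ are fixed, and the $\varepsilon_i$ are independent, centered and bounded by $2\tau$. Since $\|H\nu\|_2^2\le2Q$, inequalities~\eqref{eq:ho} and~\eqref{eq:hw} give
\[
|2\nu^\top H\varepsilon|\le C\tau\sqrt{Qt}\le Q/2+C\tau^2t,\qquad
|\varepsilon^\top H^\circ\varepsilon|\le C\tau^2\big(\sqrt{\min\{m,D\}\,t}+t\big).
\]

Next we bound the clipping bias $\bar\zeta_i=\E(\zeta_i\mid\mathcal F)$, which is a function of $X^{(i)}_{\pa(j)}$. Drop the index $i$, put $Y=X_j$ and $R=Y^2\one(|Y|>\tau)$, and let $\E'$ denote expectation given the non-descendants. Since $\tau\ge1$, we have $|Y^2-Z^2|\le R$ and $|w_j(Y)-w_j(Z)|\le BR$. Also
\begin{equation}\label{eq:clip}
(\mu_j-\nu)^2\le\E'R,\qquad
|\mu_j^2-\nu^2|\le2\,\E'[|Y|\one(|Y|>\tau)]\;\E'|Y|\le2\,\E'R .
\end{equation}
The first bound is Jensen's inequality. The last step holds because two nondecreasing functions of $|Y|$ have nonnegative covariance. By Proposition~\ref{prop:id}, $\E'Y^2-\mu_j^2-\E'w_j(Y)=0$. Subtracting this from $\bar\zeta=\E'Z^2-\nu^2-\E'w_j(Z)$ gives $|\bar\zeta|\le(3+B)\E'R$. As $|\zeta_i|\le(4+B)\tau^2$, inequality~\eqref{eq:ch} yields
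\[
\sum_{i\le n}|\bar\zeta_i|\le C(n\rho+\tau^2t).
\]

The variables $\zeta_i-\bar\zeta_i$ are i.i.d.\ and centered, have variance at most $CM_4$, and do not depend on $S$. By~\eqref{eq:be} with $s=2\lambda$, the event
\[
\mathcal E_j=\Big\{\Big|\sum_{i\le n}(\zeta_i-\bar\zeta_i)\Big|\le C\big(\sqrt{M_4n\lambda}+\tau^2\lambda\big)\Big\}
\]
fails with probability at most $2(\delta/p)^2\le\delta/(2p)$. Applying~\eqref{eq:ho} conditionally on $\mathcal F$, and using $n-m\le D$,
\[
\Big|\sum_{i\in I}(\zeta_i-\bar\zeta_i)\Big|\le C\tau^2\sqrt{mt},\qquad
\Big|\sum_{i\notin I}(\zeta_i-\bar\zeta_i)\Big|\le C\tau^2\sqrt{Dt}.
\]
The sum over $I$ can thus be bounded directly, or as the full sum minus the sum over singletons. These two bounds give the minimum in $N$. Apart from $\mathcal E_j$ we used five inequalities, each failing with probability at most $2e^{-t}$. Substitution in~\eqref{eq:dec} completes the proof. \qed

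\subsubsection{Proof for Lemma~\ref{lem:signal}}

(a) Let $\tilde\mu_i$ be $\mu_j(X^{(i)}_{\pa(j)})$ clipped to $[-\tau,\tau]$. By Assumption~\ref{as:tail}(c) and~\eqref{eq:H}, $\tilde\mu^\top H\tilde\mu\le\kappa\Delta m/2$. Since $|\nu_i|\le\tau$, the variables $(\nu_i-\tilde\mu_i)^2$ are at most $4\tau^2$, and by~\eqref{eq:clip} their mean is at most $\rho$. Now use
\[
Q\le2\tilde\mu^\top H\tilde\mu+4\|\nu-\tilde\mu\|_2^2
\]
and apply~\eqref{eq:ch} to the last term.

For (b) and (c), condition only on the cells $([X_S^{(i)}])_{i\le n}$. The $\nu_i$ are then independent, and identically distributed within each group. Put $v_i=\var(\nu_i\mid[X_S^{(i)}])\le\tau^2$. In each group with $|g|\ge2$, form $\lfloor|g|/2\rfloor\ge|g|/3$ disjoint pairs in index order. By the first expression in~\eqref{eq:H},
\[
Q\ge\sum_{\text{pairs }\{i,i'\}}\tfrac12(\nu_i-\nu_{i'})^2 .
\]
The summands are conditionally independent, lie in $[0,2\tau^2]$ and have conditional means $v_i$. Hence~\eqref{eq:ch} gives
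\begin{equation}\label{eq:Qlow}
Q\ge\frac16\sum_{i\in I}v_i-2\tau^2t .
\end{equation}
Writing $\mu_j=\nu+(\mu_j-\nu)$ and using~\eqref{eq:clip} and the law of total variance,
\begin{equation}\label{eq:vlow}
\var(\nu\mid[X_S])\ge\tfrac12\,\E\big(\var(\mu_j\mid X_S)\bigm|[X_S]\big)-\E(R\mid[X_S]).
\end{equation}

(b) The $v_i$ are i.i.d., and $\E v_i\ge\Delta/2-\rho$ by~\eqref{eq:vlow}. So~\eqref{eq:ch} gives $\sum_{i\le n}v_i\ge n\Delta/4-n\rho-\tau^2t$. The singletons contribute at most $\tau^2D$. The result follows from~\eqref{eq:Qlow} and $n\ge m$.

(c) Let $e_i=\max\{\Delta/2-v_i,0\}\in[0,1]$. By~\eqref{eq:vlow} and the pointwise gap, $\E e_i\le\rho$. So~\eqref{eq:ch} gives
\[
\sum_{i\in I}v_i\ge m\Delta/2-\sum_{i\le n}e_i\ge m\Delta/2-2n\rho-t,
\]
and~\eqref{eq:Qlow} applies again. \qed

\subsection{Proof for Corollary~\ref{cor:exp}}\label{app:cor}

Take $M_4=24M$, and choose $C_1$ so that $\tau=C_1\ell\ge2$ satisfies $M\tau^2e^{-\tau}\le\kappa\Delta$ for all $\Delta\in(0,1]$. Since $y^2e^{-y}$ decreases for $y\ge2$, we have $\E[X_j^2\one(|X_j|>\tau)]\le\kappa\Delta$. For nonempty $S$, Jensen's inequality gives $\E\exp(|S|^{-1}\sum_{k\in S}|X_k|)\le M$. Hence for $|S|\le d$,
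\[
\PP\Big(\sum_{k\in S}|X_k|>d\tau\Big)\le Me^{-\tau}\le\kappa\Delta/\tau^2 .
\]
Take $h=1$ in (a) and $h=\min\{1,(\kappa\Delta/\Gamma^2)^{1/(2\alpha)}\}$ in (b), so that Assumption~\ref{as:tail}(c) holds. Outside the last event, $[X_S]$ is an integer vector with $\ell_1$-norm at most $u=\lfloor d(1+\tau/h)\rfloor$. The number of such vectors is at most
\[
2^d\binom{u+d}{d}\le\{2e(2+\tau/h)\}^d=:L .
\]
Since $\Delta\ell^2$ is bounded, $\ell^2\Delta^{-1}\log(1/\delta)\le C\lambda/\Delta^2$. The stated sample size therefore implies the one in Theorem~\ref{thm:upper}(a). In particular $n\ge L$, so Assumption~\ref{as:tail}(a) holds as well. \qed

\subsection{Proof for Theorem~\ref{thm:fin}}\label{app:fin}

The upper bound is Theorem~\ref{thm:upper}(b) with $\tau=b$, $M_4=b^4$ and $L=K^d$. From now on $c$ and $C$ are absolute constants. The first term of the lower bound comes from the following lemma.

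\begin{lemma}\label{lem:orient}
Recovery with error at most $\delta$ requires $n\ge c\Delta^{-2}\log(p/\delta)$, both over the Binomial models in $\mathcal C_{\rm fin}$ and over the Poisson models in $\mathcal C_{\rm exp}$.
\end{lemma}

It remains to show that any such estimator over $\mathcal C_{\rm fin}$ needs
\begin{equation}\label{eq:goal}
\min\{n\Delta,\ n^2\Delta^2K^{-d}\}\ge c\Lambda .
\end{equation}

\emph{Construction.} Let $h=\min\{1,b/(K-1)\}$. Let $X_1,\dots,X_{p-1}$ be independent and uniform on $\{0,h,\dots,(K-1)h\}$. These roots satisfy~\eqref{eq:qvf} with coefficients $(h/3,1/3)$. Draw independent variables $\xi(x)$, $x\in\{0,\dots,K-1\}^d$, as follows:
\begin{itemize}
\item if $\sum_kx_k$ is even, then $\xi(x)=\pm1$ with equal probability;
\item if $\sum_kx_k$ is odd, then $\xi(x)=0,2,-2$ with probabilities $\frac34,\frac18,\frac18$.
\end{itemize}
Both laws have mean $0$ and variance $1$, and their supports are at distance $1$. Let $f_u$ be the $\mathrm{Bin}(2,(1+u)/2)$ mass function, which has coefficients $(1,-1/2)$. Put $a=\sqrt{5\Delta}$. For a $d$-subset $T$ of $\{1,\dots,p-1\}$, let $X_p$ have parents $T$ and conditional law $f_{a\xi(X_T/h)}$. Then $\mu_p=1+a\xi(X_T/h)$.

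Resampling one coordinate in $T$ changes the parity with probability $2\lfloor K/2\rfloor\lceil K/2\rceil/K^2\ge4/9$. When it does, $\mu_p$ changes by at least $a$. So the variance of $\mu_p$ given all the other roots is at least $2a^2/9\ge\Delta$. By the law of total variance, the same bound holds given any set of roots that omits a parent. Thus \emph{every} realization of $\xi$ gives a model in $\mathcal C_{\rm fin}$.

\emph{Divergence.} Let $P_T$ be the law of the whole sample, averaged over $\xi$. Since $f_u(y)$ is quadratic in $u$, the mixture
\[
\bar f=\E f_{a\xi(x)}=\Big(\frac{1+a^2}4,\ \frac{1-a^2}2,\ \frac{1+a^2}4\Big)
\]
does not depend on $x$. Let $P_0$ be the law of the sample when $X_p\sim\bar f$ independently of the roots. We use $J(P,P')=\KL(P\|P')+\KL(P'\|P)$. This divergence is convex, additive over products, and does not increase under data processing.

Given the roots, different groups of equal $X_T$ are independent under both laws. Consider one group of size $k$, and write $\xi$ for its value of $\xi(x)$. Put $\phi_\xi=f_{a\xi}/\bar f-1$. Then $|\phi_\xi|\le Ca\le1/2$, and $\phi_\xi(y)$ has mean zero both over $\xi$ and over $y\sim\bar f$. The likelihood ratio and the divergence for this group are
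\[
\mathcal R=\E_\xi\prod_{i=1}^k\{1+\phi_\xi(y_i)\},\qquad J_k=\E_0[(\mathcal R-1)\log\mathcal R].
\]
We have $J_1=0$, and convexity gives $J_k\le Cka^2$ for all $k$.

Suppose that $ka^2\le1$. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $\mathcal R\ge e^{-Cka^2}\ge c$. Hence $J_k\le C(\E_0\mathcal R^2-1)$. For an independent copy $\xi'$ of $\xi$, let $\psi=\sum_y\bar f(y)\phi_\xi(y)\phi_{\xi'}(y)$. Then $\E\psi=0$ and $|\psi|\le\min\{Ca^2,1/4\}$. By Hoeffding's lemma,
\[
\E_0\mathcal R^2=\E(1+\psi)^k\le\E e^{k\psi}\le e^{Ck^2a^4},
\]
so $J_k\le Ck^2a^4$. Combining the cases, $J_k\le C\min\{ka^2,k(k-1)a^4\}$ for every $k$. We sum over the groups and average over the roots. Two observations collide with probability $K^{-d}$, so
\begin{equation}\label{eq:Jup}
J(P_T,P_0)\le C\min\{n\Delta,\ n^2\Delta^2K^{-d}\}.
\end{equation}

\emph{Testing.} There are $N_1=\binom{p-1}d\ge7$ choices of $T$. For one of them, $q_0=P_0(\widehat{\pa}(p)=T)\le1/N_1$. On the other hand $q_1=P_T(\widehat{\pa}(p)=T)\ge1-\delta$. Data processing gives
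\[
J(P_T,P_0)\ge(q_1-q_0)\log\frac{q_1(1-q_0)}{q_0(1-q_1)}\ge\frac12\log\frac{N_1}{2\delta}\ge c\Lambda,
\]
where we used $N_1\ge((p-1)/d)^d$ and $d\le p/8$. Together with~\eqref{eq:Jup} this proves~\eqref{eq:goal}. \qed

\subsubsection{Proof for Lemma~\ref{lem:orient}}

Let $f_u$ be either $\mathrm{Bin}(2,(1+u)/2)$ or $\mathrm{Poisson}(1+u)$. Let $v\in\{1/2,1\}$ be the variance of $f_0$, and put $a=\sqrt{2\Delta}$. Consider the two orientations of one edge,
\[
P_\to(x,y)=f_0(x)f_{a(x-1)}(y),\qquad P_\leftarrow(x,y)=P_\to(y,x).
\]
The pointwise gap is $a^2v\ge\Delta$. In the Poisson case both exponential moments tend to $e^{e-1}<6$ as $a\to0$, so they are at most $6$ for $\Delta\le\Delta_0$.

For every admissible $u\ge-1/2$,
\[
\sum_y\Big[\sqrt{f_u(y)}-\sqrt{f_0(y)}\Big(1+\frac{u(y-1)}{2v}\Big)\Big]^2\le Cu^4 .
\]
For $|u|\le1/2$ this is Taylor's theorem, since $\partial_u^2\sqrt{f_u(y)}$ equals $\sqrt{f_u(y)}$ times a quadratic in $y$ with bounded coefficients. For $u>1/2$ the left side is at most $C(1+u^2)$, which suffices. Therefore $\sqrt{P_\to}$ lies within $\ell_2$-distance $Ca^2$ of
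\[
\sqrt{f_0(x)f_0(y)}\,\Big(1+\frac{a(x-1)(y-1)}{2v}\Big).
\]
This function is symmetric, so the same holds for $\sqrt{P_\leftarrow}$. It follows that $\sum\sqrt{P_\to P_\leftarrow}\ge1-C\Delta^2$. By Le Cam's inequality $\sum\min(P,P')\ge\frac12(\sum\sqrt{PP'})^2$, the Bayes error for the orientation from $n$ samples is at least $e_0=\frac14e^{-Cn\Delta^2}$.

Now take $k=\lfloor p/2\rfloor\ge p/3$ independent pairs with independent uniform orientations, and one isolated node if $p$ is odd. The posterior factorizes, so any estimator finds all orientations with probability at most $(1-e_0)^k$. Success probability $1-\delta$ forces $ke_0\le2\delta$. Hence $Cn\Delta^2\ge\log(p/(24\delta))\ge c\log(p/\delta)$, because $p/\delta\ge64$. \qed

\subsection{Proof for Theorem~\ref{thm:exp}}\label{app:exp}

The upper bound is Corollary~\ref{cor:exp}(a), and Lemma~\ref{lem:orient} gives the first term of the lower bound. For the other two terms we place the whole signal on a rare event.

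\emph{Construction.} Let $\theta=\ell/4$ and $q=8\Delta/\theta^2$. Let $\gamma$ be the probability that two independent $\mathrm{Poisson}(\theta)$ variables are equal. Then $e^{-2\theta}\le\gamma\le\theta^{-1/2}$, where the upper bound holds because the largest Poisson probability is at most $\theta^{-1/2}$. Let $X_1$ be Poisson with $\PP(X_1>0)=q$. For a $d$-subset $T$ of $\{2,\dots,p-1\}$, set
\[
X_k\mid X_1\sim\mathrm{Poisson}(\theta\one(X_1>0))\quad(2\le k<p),\qquad
X_p\mid X_T\sim\mathrm{Poisson}(\theta\chi(X_T)).
\]
Here $\chi(0)=0$, and the values $\chi(x)$ for $x\ne0$ are independent fair bits. For small $\Delta_0$ we have $q\le1/2$ and $\E e^{X_1}\le6$. For $k\ge2$ we have $\E e^{X_k}\le1+qe^{(e-1)\theta}\le1+q\sqrt{e/\Delta}\le6$.

\emph{The gap.} For $2\le k<p$ the only deficient set is empty, and $\var(\mu_k)=\theta^2q(1-q)\ge\Delta$. For node $p$, let $Y=(Y_k)_{k\in T}$ have independent $\mathrm{Poisson}(\theta)$ coordinates, and let $Y^k$ be $Y$ with coordinate $k$ resampled. Define
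\[
F_k(\chi)=\tfrac12\PP\big(\chi(Y)\ne\chi(Y^k)\bigm|\chi\big).
\]
If $S\subseteq\{1,\dots,p-1\}$ omits $k\in T$, then for fixed $\chi$,
\[
\E\var(\mu_p\mid X_S)\ge\E\var(\mu_p\mid X_{\{1,\dots,p-1\}\setminus\{k\}})=q\theta^2F_k=8\Delta F_k .
\]
Over the choice of $\chi$ we have $\E F_k=(1-\gamma)/4$. Changing one bit $\chi(x)$ changes $F_k$ by at most $\PP(Y=x)$, so the Efron--Stein inequality gives $\var(F_k)\le\sum_x\PP(Y=x)^2=\gamma^d$. For small $\Delta_0$, Chebyshev's inequality yields
\[
\PP\Big(\min_{k\in T}F_k<\frac18\Big)\le256\,d\gamma^d\le\frac18 .
\]
Thus the model lies in $\mathcal C_{\rm exp}$ with probability at least $7/8$.

\emph{Divergence.} Replace each $X_p^{(i)}$ by the bit $\chi(X_T^{(i)})$. This can only help an estimator, which can simulate $X_p^{(i)}$ from the bit. Let $P_T$ be the law of the resulting sample, averaged over $\chi$. Call observation $i$ \emph{active} if $X_1^{(i)}>0$. Let $P_0$ keep the law of the first $p-1$ nodes, and assign independent fair bits to active observations and zeros to the others.

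Given the first $p-1$ nodes, let $n'$ be the number of active observations and $D'$ the number of distinct nonzero values of $X_T$. Under $P_0$ the bits are uniform on a set of size $2^{n'}$. Under $P_T$ they are uniform on a subset of size $2^{D'}$. Hence $\KL(P_T\|P_0)=\E(n'-D')\log2$.

The difference $n'-D'$ is at most $n'$. It is also at most the number of active observations with $X_T=0$ plus the number of active pairs with equal $X_T$. With $u=nq\gamma^{d/2}$, we obtain
\[
\KL(P_T\|P_0)\le\min\{nq,\ nqe^{-d\theta}+n^2q^2\gamma^d\}\le\min\{nq,\ u+u^2\}.
\]

\emph{Testing.} Among the $N_2=\binom{p-2}d\ge6$ choices of $T$, one has $P_0(\widehat{\pa}(p)=T)\le1/N_2$. An estimator with error at most $\delta\le1/8$ on the class has $P_T(\widehat{\pa}(p)=T)\ge(7/8)^2\ge3/4$. By data processing,
\[
\KL(P_T\|P_0)\ge\tfrac34\log N_2-\log2\ge c\,d\log(ep/d).
\]
It follows that $nq\ge c\,d\log(ep/d)$ and $u\ge c$. Since $1/q=\ell^2/(128\Delta)$ and $\gamma^{-d/2}\ge(\ell/4)^{d/4}$,
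\[
n\ge\frac{c\,\ell^2}{\Delta}\Big(d\log\frac{ep}d+(\ell/4)^{d/4}\Big).
\]
Combining this with Lemma~\ref{lem:orient} completes the proof. \qed

\end{document}
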